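# Forcing Generalized Quasirandom Graphs: Subquadratic but Superlinear

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized quasirandom graph with $q$ parts, or equivalently a stochastic block model with $q$ blocks, is determined by the densities of finitely many small graphs (Lovász and Sós, 2008). Grzesik, Král' and Pikhurko (2024) proved that graphs on $4q^2-q$ vertices suffice and that linearly many vertices are necessary. They asked whether $o(q^2)$ vertices are enough.

We study this question with the power-sum encoding of multisets that Maron et al. (2019a) introduced for graph networks, and obtain two results.

First, we answer it positively: graphs on $O(q^{3/2}\log^2 q)$ vertices suffice, with no assumption on the part sizes or the edge densities.

Second, we show that no linear bound is possible. There are two different block models with at most $q$ blocks that agree on all graphs with up to $\Omega(q\log^2q/\log\log q)$ vertices.

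## 1 Introduction

A large graph is quasirandom as soon as it has the right densities of edges and four-cycles (Chung et al., 1989). Many networks are better described by $q$ parts, with edges spread quasirandomly inside each part and between each pair of parts. Lovász and Sós (2008) proved that this structure is also *forced* by the densities of graphs on a bounded number $N(q)$ of vertices. In statistical terms, the law of an $N(q)$-vertex sample identifies a block model among all graphons.

To our knowledge, the best bounds are $\Omega(q)\le N(q)\le 4q^2-q$, due to Grzesik et al. (2024), who left open whether $N(q)=o(q^2)$. We improve both sides. For absolute constants $c,C>0$ and all large $q$,

$$c\,\frac{q\log^2 q}{\log\log q}\;\le\; N(q)\;\le\; C\,q^{3/2}\log^2 q .$$

Our starting point comes from the analysis of graph neural networks. Maron et al. (2019a) represent a multiset of vectors by its power-sum multi-symmetric polynomials (PMP). Each such polynomial is a product summed over one additional vertex, so a network can compute it. A subgraph density performs the same operation: each vertex of the small graph evaluates a power sum of the rows of the model. Bounding $N(q)$ therefore amounts to deciding how many power sums must be multiplied together.

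For the upper bound, we let many power sums share the same vertices, and we choose them so that each expensive step halves a set of candidates. For the lower bound, we nest multisets whose low power sums carry no information.

## 2 Previous work

**Forcing block models.** Lovász and Sós (2008) used graphs on $(10q)^q+q$ vertices, and Lovász (2012) reduced this to $O(q^8)$. When different parts have different degrees, Spencer (2010) obtained a linear bound, which Grzesik et al. (2024) improved to $2q+1$. Allman et al. (2011) studied identifiability for generic parameters. Gadgets that make two vertices act as one are the contractors of Lovász and Szegedy (2009). Our Proposition 2 performs many such identifications at once.

**Invariants of permutation groups.** The invariants of a permutation group on $q\ge3$ points are generated in degree at most $\binom q2$ (Göbel, 1995). The alternating group attains this bound through the Vandermonde determinant, and it is also the hard example for invariant networks in Maron et al. (2019b). We need a subquadratic bound for automorphism groups of matrices. To prove it we borrow two tools from isomorphism testing: Zemlyachenko's valence reduction (see Babai, 1981) and recursion along block systems (Luks, 1982).

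## 3 Preliminaries

We write $[q]=\{1,\dots,q\}$ and take logarithms in base 2. For $\sigma\in S_q$, a matrix $A$ and a vector $a$, set $A^\sigma_{ij}=A_{\sigma(i)\sigma(j)}$ and $a^\sigma_i=a_{\sigma(i)}$. Let $\mathrm{Aut}(A)=\{\sigma: A^\sigma=A\}$.

### 3.1 Step kernels and forcing

A *kernel* is a bounded symmetric measurable function $U:[0,1]^2\to\mathbb R$. It is a *graphon* if its values lie in $[0,1]$. Its *rows* are the functions $U_x=U(x,\cdot)$. The density of a simple graph $F$ is

$$t(F,U)=\int_{[0,1]^{V(F)}}\prod_{uv\in E(F)}U(x_u,x_v)\,dx .$$

Two kernels are *weakly isomorphic* if all their densities agree.

A *$q$-step kernel* $(A,a)$ is given by a partition of $[0,1]$ into *steps* of positive measures $a_1,\dots,a_q$ and a symmetric matrix $A$. It equals $A_{ij}$ between steps $i$ and $j$. After merging steps, we may assume that it is *reduced*, meaning that the rows of $A$ are distinct. Reduced kernels $(A,a)$ and $(B,b)$ are weakly isomorphic exactly when $(B,b)=(A^\sigma,a^\sigma)$ for some $\sigma$ (Lovász, 2012).

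A kernel $W$ is *forced by graphs on $N$ vertices* if every kernel $U$ with $t(F,U)=t(F,W)$ for all $F$ with at most $N$ vertices is weakly isomorphic to $W$. Let $N(q)$ be the least $N$ that works for every kernel with at most $q$ steps.

### 3.2 Tests

A *test of size $N$* is a multilinear polynomial $\Phi$ in variables $X_{uv}$, indexed by the unordered pairs of distinct elements of a set of $N$ vertices. Its *value* in $U$ is obtained by substituting $X_{uv}=U(x_u,x_v)$ and integrating over all vertices.

The monomials of $\Phi$ are simple graphs. Hence two kernels that agree on all graphs with at most $N$ vertices give $\Phi$ the same value. A product of tests in disjoint sets of variables is again a test.

## 4 Rows and multisets in tests

The PMP of a multiset of vectors $x_1,\dots,x_n$ are the sums $\sum_i x_i^{\alpha}$ over multi-indices $\alpha$. Those with $|\alpha|\le n$ determine the multiset (Maron et al., 2019a, Proposition 1). Three difficulties arise when we apply this encoding to the rows of a kernel: (i) a test contains no powers; (ii) the unknown kernel may have infinitely many different rows; and (iii) we cannot choose the steps in which the vertices of a test fall. The statements of this section are proved in Appendix A.

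**Power sums without powers.** Repeated coordinates can take the place of exponents, and one short list of coordinates serves all the monomials that we need.

**Lemma 1.** *Let $\rho_1,\dots,\rho_r$ be distinct bounded elements of $L^2[0,1]$, where $r\le q+1$. For a set of $y\in[0,1]^q$ of positive measure, the vectors*

$$v_S(y)=\Big(\prod_{j\in S}\rho_i(y_j)\Big)_{i\in[r]},\qquad S\subseteq[q],$$

*span $\mathbb R^r$.*

A dimension argument of the same kind appears in Gordon and Schulman (2022).

**Counting the rows.** For disjoint $r$-tuples of vertices $x,x'$ and $q$ further vertices $y$, define

$$D_y(x,x')=\det\Big(\prod_{j=1}^q\big(1+X_{x_iy_j}X_{x'_ly_j}\big)\Big)_{i,l\in[r]}. \tag{1}$$

Each term of the determinant uses every $x_i$ and every $x'_l$ once, so $D_y$ is a test. It vanishes if either tuple contains two vertices with equal rows. If both tuples have the rows $\rho_1,\dots,\rho_r$, in this order, the matrix in (1) is $\sum_S v_Sv_S^T$. For distinct rows and $r\le q+1$, Lemma 1 then gives $\int D_y\,dy>0$.

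**Proposition 1.** *Let $W$ be a reduced $q$-step kernel. A kernel that agrees with $W$ on all graphs with at most $4q+2$ vertices is, almost everywhere, a reduced $q$-step kernel.*

**Copies of the steps.** Many determinants can share the same vertices $y$. This makes it cheap to force many vertices into the same step.

**Proposition 2.** *Let $m\ge2$ be even and let $k_1,\dots,k_q\in[q]$. There is a test $\Phi_0$ on vertices $z_{s,i}$ $(s\in\mathbb Z_m,\ i\in[q])$, vertices $u_1,\dots,u_q$, and $q(1+\lceil\log q\rceil+\lceil q/m\rceil)$ auxiliary vertices, with the following properties.*

1. *Every variable of $\Phi_0$ involves an auxiliary vertex.*
2. *In any reduced $q$-step kernel, the integral of $\Phi_0$ over the auxiliary vertices is positive if, for some $\sigma\in S_q$, every $z_{s,i}$ lies in step $\sigma(i)$ and every $u_j$ lies in step $\sigma(k_j)$. Otherwise it is zero.*

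## 5 Graphs of subquadratic size force every step kernel

In this section we answer the question of Grzesik et al. (2024).

**Theorem 1.** *Every kernel with at most $q$ steps, $q\ge2$, is forced by graphs on $O(q^{3/2}\log^2q)$ vertices. If the kernel is reduced and its steps have equal measure, $O(q^{3/2})$ vertices suffice.*

The proof is in Appendix C, and we describe its plan here. By Proposition 1, it is enough to compare two reduced $q$-step kernels $(A,a)$ and $(B,b)$.

We first identify the matrix. The two matrices may contain about $q^2$ different entries, but their rows form at most $2q$ different multisets. We fix the multiset of each row, and only then the individual entries. This takes degree $O(q)$ in each entry. With $m$ copies of every step, each entry is represented by at least $\binom m2$ edges, so $m=O(\sqrt q)$ copies suffice.

Once $B=A$, the measure of any named step is a combination of power sums of the rows. It can therefore be read with one new vertex, and a polynomial of degree $D$ in the measures costs $D$ vertices. It remains to separate measure vectors that are not related by an automorphism of $A$.

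**Proposition 3.** *Let $A$ be a symmetric $q\times q$ matrix, $q\ge2$, and let $a,b\in\mathbb R^q$ lie in different orbits of $\mathrm{Aut}(A)$. Some polynomial of degree $O(q^{3/2}\log^2q)$ vanishes identically on one of the two orbits but not on the other.*

The corresponding statement is false for the alternating group, so the proof in Appendix B has to use the matrix. After fixing $O(\sqrt q)$ indices, the matrix splits into components. On the large components, no large alternating group acts, and we can afford to determine every coordinate. The small components may be permuted freely. We leave them unordered and encode them by power sums.

## 6 A simple graphon that needs superlinear tests

Consider the $k$ roots of $T_k(x)=u$, where $T_k$ is the Chebyshev polynomial. Their first $k-1$ power sums do not depend on $u$. A symmetric polynomial therefore needs degree $k$ to learn anything about $u$. Repeating this along a tree gives our second result.

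**Theorem 2.** *There is $c>0$ such that, for every large $q$, there are two graphons with at most $q$ steps that are not weakly isomorphic but agree on all graphs with at most $c\,q\log^2q/\log\log q$ vertices.*

The proof is in Appendix D. We label a tree with $n$ leaves so that the children of a node labeled $u$ carry the roots of $T_k(x)=u$, in some order. The leaf labels determine the measures of the steps. The matrix is designed so that the graphon depends only on the product of the signs of all these orders.

Each level with branching $k$ adds $n(k-1)/2$ to the degree needed to detect this sign. There is room for about $\log n/\log\log n$ levels with $k$ of order $\log n$.

**Relation to earlier constructions.** Passing a parity through gadgets is the idea of Cai et al. (1992). Graphs of exponential size with alternating automorphism group are classical (Liebeck, 1983). Lemma 2 in Appendix D is a vanishing statement of Euler–Jacobi type, which we prove directly. The superlinear growth comes from the nesting: every level contributes to the degree, while the total size stays linear in $n$.

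## 7 Conclusions

We proved that the graphs needed to force a $q$-step kernel have subquadratic but superlinear size. Both bounds also apply to graphons, and hence to exact identifiability of stochastic block models. We have not determined the order of $N(q)$. In particular, it remains open whether $N(q)=q^{1+o(1)}$.

## A Proofs for Section 4

**Proof of Lemma 1.** Let $L_j$ be the span of the $v_S$ with $S\subseteq[j]$, and put $c(y)=(\rho_i(y))_i$ for $y\in[0,1]$. Then $L_0$ is spanned by the all-ones vector, and $L_{j+1}=L_j+c(y_{j+1})L_j$, with products taken coordinatewise.

Fix $y_1,\dots,y_j$. The set $R=\{c\in\mathbb R^r: cL_j\subseteq L_j\}$ is a unital algebra contained in $L_j$. Suppose that $c(y)\in R$ for almost every $y$. The $\rho_i$ are distinct, so $R$ separates the coordinates, and hence $R=L_j=\mathbb R^r$.

Thus, whenever $L_j\ne\mathbb R^r$, a set of $y_{j+1}$ of positive measure increases the dimension. Since $q\ge r-1$, Fubini's theorem gives the claim. ∎

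**Proof of Proposition 1.** For $r\le q+1$, consider the test $D_y(x,x')D_{y'}(x,x')$, where $y$ and $y'$ are disjoint. Its size is $2r+2q$, and its value in a kernel $U$ is

$$\iint E(x,x')^2\,dx\,dx',\qquad E(x,x')=\int D_y(x,x')\,dy .$$

Let $\Sigma\subseteq L^2[0,1]$ be the support of the distribution of the random row $U_x$. We claim that the value is positive exactly when $|\Sigma|\ge r$.

If $|\Sigma|<r$, almost every tuple $x$ repeats a row, so the value is zero. Otherwise, choose distinct $\rho_1,\dots,\rho_r\in\Sigma$. The quantity $E$ depends only on the $2r$ rows, and it is $L^2$-continuous on functions bounded by $\|U\|_\infty$. By Lemma 1, it is positive when both tuples of rows equal $(\rho_1,\dots,\rho_r)$. It is therefore positive on a neighborhood of this point, and that neighborhood has positive probability.

Comparing $U$ with $W$ for $r=q$ and $r=q+1$ gives $|\Sigma|=q$. Partition $[0,1]$, up to a null set, according to the row. By symmetry, $U$ is almost everywhere constant on each product of two parts. ∎

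**Proof of Proposition 2.** Given pairwise disjoint $q$-tuples of vertices $T_1,\dots,T_m$, take $q$ fresh auxiliary vertices $y$ and form the test

$$G(T_1,\dots,T_m)=\prod_{s=1}^{m/2}D_y(T_{2s-1},T_{2s}).$$

Its integral over $y$ vanishes unless each $T_s$ meets every step exactly once. If all the $T_s$ list the steps in the same order, the integral is positive by Lemma 1.

Let $\Phi_0$ be the product of the following instances of $G$, each with its own auxiliary vertices.

1. One instance uses the tuples $Z_s=(z_{s,1},\dots,z_{s,q})$.
2. For each $\beta\le\lceil\log q\rceil$, let $I_\beta$ be the set of $i$ for which the $\beta$-th binary digit of $i-1$ is 1. One instance uses the tuples whose $i$-th entry is $z_{s+1,i}$ for $i\in I_\beta$ and $z_{s,i}$ otherwise.
3. Split $u_1,\dots,u_q$ into $\lceil q/m\rceil$ groups of size at most $m$. For each group, assign its members to different tuples $Z_s$, and let $u_j$ replace the entry $z_{s,k_j}$ of its tuple. One instance uses the resulting $m$ tuples.

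Suppose that the integral of $\Phi_0$ is nonzero. By item 1, each $Z_s$ lists the steps in some order $\sigma_s$. By item 2, $\sigma_{s+1}(I_\beta)=\sigma_s(I_\beta)$ for every $\beta$. The sets $I_\beta$ separate the indices, so all the $\sigma_s$ equal one permutation $\sigma$. By item 3, $u_j$ lies in step $\sigma(k_j)$.

Conversely, under these conditions every tuple above lists the steps in the order $\sigma$, so the integral is positive. ∎

## B Proof of Proposition 3

For bounded $q$ the claim follows by interpolation, so assume $q\ge4$. Put $d=\sqrt q$ and $\Gamma=\mathrm{Aut}(A)$, and let $\mathcal X$ be the union of the two orbits.

If $a$ and $b$ have different multisets of entries, a power sum of degree at most $q$, minus a constant, proves the claim. We may therefore assume that all vectors in $\mathcal X$ have the same multiset of entries. Let $\mu(v)$ be the multiplicity of the value $v$ in this multiset.

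We say that a finite set is *cut* to a nonempty subset *at cost $D$* if some polynomial of degree at most $D$ is nonzero on the subset and zero on the rest of the set. The costs of successive cuts add. If a polynomial of degree $e$ takes $s$ values on the set, we can cut to any of its level sets at cost $e(s-1)$.

It suffices to cut $\mathcal X$ to a subset of one $\Gamma$-orbit at total cost $O(qd\log^2q)$.

### B.1 Splitting into components

For $S\subseteq[q]$, let $\Gamma_S$ be the pointwise stabilizer of $S$, and call its orbits *cells*. For each unordered pair of cells $C,C'$, possibly equal, choose a most frequent entry of $A$ on $C\times C'$ as the *default*. By transitivity, the default is also most frequent in each row and each column of this submatrix. Call two distinct indices *neighbors* if their entry is not the default.

Start with $S=\emptyset$. While some index $i$ has more than $d$ neighbors in a cell $C$, add $i$ to $S$ and recompute the cells and defaults.

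To bound the number of additions, consider $\Psi=\sum_{C}\min(|C|,d/2)$. It is at most $q$ and does not decrease under refinement. After $i$ is added, the cells inside $C$ refine the level sets of row $i$ on $C$. These level sets contribute at least $d$ to $\Psi$:

- If the default level set has size at least $d/2$, it contributes $d/2$, and the others together contribute at least $d/2$.
- Otherwise all the level sets are smaller than $d/2$, and they contribute $|C|>d$.

So each addition raises $\Psi$ by at least $d/2$, and the process stops with $|S|\le2d$.

Consider the connected components of the final neighbor graph. Entries between different components are defaults. Hence $\Gamma_S$ consists exactly of the permutations that preserve every cell and map each component onto a component, preserving the entries of $A$ inside it.

Call a component *large* if it has more than $d$ elements, and *small* otherwise. Let $L$ and $M$ be the unions of the large and the small components, respectively. There are fewer than $d$ large components. Choose one index in each, and let $H\le\Gamma_S$ be the subgroup fixing these indices.

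By the description of $\Gamma_S$, the group $H$ is a direct product $H_L\times H_M$ of groups acting on $L$ and on $M$. Its index in $\Gamma$ is at most $q^{3d}$. Thus $\mathcal X$ is a union of at most

$$\kappa=2q^{3d}$$

orbits of $H$, and $\log\kappa=O(d\log q)$.

No prime $p>d$ divides $|H_L|$. Indeed, an element of order $p$ that fixes an index permutes its at most $d$ neighbors in each cell, so it fixes them too. Starting from the chosen indices, it would fix all of $L$.

### B.2 The large components

We use the following theorem, whose proof relies on the classification of finite simple groups.

**Theorem (Maróti, 2002).** *A primitive permutation group of degree $k$ that does not contain the alternating group $A_k$ has order less than $50k^{\sqrt k}$.*

On each orbit of $H_L$, choose a maximal chain of block systems, from the whole orbit down to singletons. This gives a forest of blocks of depth at most $\log q$. The setwise stabilizer of a nonsingleton block $B$ induces a primitive group $P_B$ on the children of $B$.

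The order of $P_B$ divides $|H_L|$. By Bertrand's postulate there is an odd prime in $(d,2d]$. So if $P_B$ contains the alternating group of its degree, that degree is less than $2d$. Otherwise Maróti's theorem applies. In both cases,

$$\log|P_B|=O(d\log q).$$

Add a root $L$ whose children are the orbits of $H_L$, and assign it the trivial group.

Let $\mathrm{Val}(B)$ be the set of values that the remaining vectors take on $B$. The root has at most $q$ values. Working downward, we arrange that $|\mathrm{Val}(B)|\le2|B|$ for every other block.

Suppose that $B$ has been treated. The *profile* of a vector at $B$ is the list of its sets of values on the children of $B$. The ordered list of children has at most $q|P_B|$ images under $H$. Hence there are at most $\kappa q|P_B|$ profiles.

Suppose that a child $B'$ has $|\mathrm{Val}(B')|>2|B'|$. Each profile has at most $|B'|$ values on $B'$. So some $v\in\mathrm{Val}(B')$ occurs on $B'$ in fewer than half of the remaining profiles. Choose $i\in B'$ at which some remaining vector equals $v$, and cut to $x_i=v$. This costs less than $|\mathrm{Val}(B)|$ and at least halves the number of profiles. After $O(d\log q)$ such cuts, all the children of $B$ have been treated.

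Blocks of equal depth are disjoint, so the total cost is $O(qd\log^2q)$. Each coordinate in $L$ now takes at most two values, and we fix all of these coordinates at further cost at most $q$.

All these cuts involve only coordinates in $L$. The remaining set is therefore the product of a single vector on $L$ with a union of at most $\kappa$ orbits of $H_M$.

### B.3 The small components

An *isomorphism* between small components is a bijection that preserves cells and entries of $A$. A *type* is an isomorphism class of pairs $(K,\xi)$, where $K$ is a small component and $\xi\in\mathbb R^K$. For $x\in\mathbb R^M$, let $n_\tau(x)$ be the number of components on which $x$ has type $\tau$. Two vectors lie in the same $H_M$-orbit exactly when all these counts agree.

Let $\mathcal C$ be the family of remaining $H_M$-orbits, and call $\tau$ *active* if $n_\tau$ is not constant on $\mathcal C$. While $|\mathcal C|\ge2$, we perform the following round.

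**Selecting a type.** Among the values that occur in active types, choose $v$ with the least multiplicity $\mu=\mu(v)$. Then the active types together use at most $q/\mu$ values, and every type containing $v$ has count at most $\mu$.

Choose a small component $K$ and $i_0\in K$ such that some vector on $K$ of active type equals $v$ at $i_0$. Let $\Xi$ be the finite set of all vectors on $K$ of active type. We cut this auxiliary set to a single vector.

First impose $\xi_{i_0}=v$, at cost at most $q/\mu$. Next consider the pairs $(O,\tau)$ with $O\in\mathcal C$ and $n_\tau(O)>0$. There are at most $q|\mathcal C|$ of them. Call a pair *alive* if some remaining vector of $\Xi$ has type $\tau$. Fix the other coordinates of $K$ one at a time:

- If the coordinate takes at most $2|K|$ values, choose any of them, at cost at most $2|K|$.
- Otherwise, one of its values occurs in the types of fewer than half of the alive pairs, because a type contains at most $|K|$ values. Choose this value, at cost at most $q/\mu$.

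Let $\xi^*$ be the final vector and $\tau^*$ its type. Let $c^*\ge1$ be the number of orbits in $\mathcal C$ on which $n_{\tau^*}>0$. Exactly $c^*$ pairs are alive at the end, so the second case occurred at most $\log(q|\mathcal C|/c^*)$ times. We have found a polynomial $g$ that is nonzero on $\Xi$ only at $\xi^*$, of degree

$$e\le2|K|^2+\frac q\mu\Big(1+\log\frac{q|\mathcal C|}{c^*}\Big). \tag{2}$$

**Counting it by a power sum.** Define

$$p(x)=\sum_{\varphi}g(x\circ\varphi),$$

where $\varphi$ ranges over all isomorphisms from $K$ to small components. This is a linear combination of PMP of the multiset of vectors $x\circ\varphi$.

The contribution of a component to $p$ depends only on its type. The inactive types contribute a total that is constant on $\mathcal C$. Active types other than $\tau^*$ contribute zero. Each component of type $\tau^*$ contributes the same nonzero amount. Therefore $n_{\tau^*}$ agrees, on the remaining vectors, with a polynomial of degree at most $e$.

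**Halving the candidates.** Suppose that $n_{\tau^*}$ takes $s$ values on $\mathcal C$, so that $2\le s\le\mu+1$. Of the two largest values, choose the one attained by fewer orbits, breaking ties arbitrarily, and call it $j$. Cut to the family $\mathcal C'$ on which $n_{\tau^*}=j$.

We have $|\mathcal C'|\le|\mathcal C|/2$. We also have $|\mathcal C'|\le c^*$, since the largest value is positive. Finally $s-1\le j+1$, since the values are distinct nonnegative integers. By (2), the cost $e(s-1)$ of the round is at most

$$2(j+1)|K|^2+q\Big(1+\log q+\log\frac{|\mathcal C|}{|\mathcal C'|}\Big).$$

**Total cost.** There are at most $\log\kappa$ rounds. A selected type stays inactive afterwards, so different rounds select different types. For each round, a vector in the final orbit has $j$ components of the selected type. Hence $\sum j|K|\le q$, where the sum is over the rounds.

Since $|K|\le d$, the total cost is at most

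$$2qd+2d^2\log\kappa+q(2+\log q)\log\kappa=O(qd\log^2q).$$

The remaining vectors lie in one $H$-orbit, and therefore in one $\Gamma$-orbit. ∎

## C Proof of Theorem 1

The claimed bounds increase with $q$, so we may assume that $W=(A,a)$ is reduced with exactly $q$ steps. Let $U$ agree with $W$ on all graphs of the stated size, with a sufficiently large implied constant. By Proposition 1, $U=(B,b)$ is reduced with $q$ steps. If $q=1$, the edge density finishes the proof, so assume $q\ge2$.

### C.1 Naming the steps

Let $m$ be the least even number with $\binom m2\ge5q$. By Lemma 1, there are $k_1,\dots,k_q\in[q]$ and multilinear polynomials $h_1,\dots,h_q$ such that

$$h_i(A_{lk_1},\dots,A_{lk_q})=\mathbf 1[l=i]\qquad\text{for all } i,l\in[q]. \tag{3}$$

Let $\Phi_0$ be the test of Proposition 2 for these parameters. Its size is $O(q^{3/2})$.

### C.2 Identifying the matrix

Let $\mathcal M$ be the set of all matrices $A^\sigma$ and $B^\sigma$. The rows of these matrices form at most $2q$ different multisets. We define a polynomial $f$ in the entries of a symmetric matrix $Y$ as a product of two kinds of factors.

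- For each $i$, and each of these multisets $R$ that differs from the multiset of row $i$ of $A$, choose an elementary symmetric polynomial $e$ that distinguishes the two. Include the factor $e(Y_{i1},\dots,Y_{iq})-e(R)$.
- For each $i\le j$, and each value $v\ne A_{ij}$ in row $i$ of $A$, include the factor $Y_{ij}-v$.

No factor vanishes at $A$, and we scale $f$ so that $f(A)=1$. Suppose that $Y\in\mathcal M$ and $f(Y)\neq0$. The factors of the first kind show that each row of $Y$ has the same multiset as the corresponding row of $A$. The factors of the second kind then give $Y=A$.

The degree of $f$ in each variable is at most $2(2q-1)+(q-1)<5q$. In each monomial of $f$, replace $Y_{ij}^{r}$ by a product of $r$ distinct variables $X_{z_{s,i}z_{s',j}}$. There are at least $\binom m2$ such variables, also when $i=j$. The result is a test $\Phi_1$ that shares no variable with $\Phi_0$.

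The value of $\Phi_0\Phi_1$ in $U$ is $\sum_\sigma\omega_\sigma(U)f(B^\sigma)$ for some weights $\omega_\sigma(U)>0$, and the same formula holds for $W$ with $A$ in place of $B$. The value in $W$ is positive. Hence $B^\sigma=A$ for some $\sigma$, and we relabel the steps of $U$ so that $B=A$.

### C.3 Identifying the measures

Only permutations $\sigma\in\mathrm{Aut}(A)$ now contribute. Add a new vertex $w$ with the factor $h_i(X_{wu_1},\dots,X_{wu_q})$. Since $A_{l\sigma(k_j)}=A_{\sigma^{-1}(l)k_j}$, equation (3) shows that integrating over $w$ in $U$ gives

$$\sum_l b_l\,h_i\big(A_{l\sigma(k_1)},\dots,A_{l\sigma(k_q)}\big)=b_{\sigma(i)} .$$

Different new vertices use different variables and integrate independently. So for every polynomial $Q$ there is a test of size $O(q^{3/2})+2\deg Q$ whose values in $W$ and $U$ are

$$\sum_{\sigma\in\mathrm{Aut}(A)}\omega_\sigma(W)\,Q(a^\sigma)^2\qquad\text{and}\qquad\sum_{\sigma\in\mathrm{Aut}(A)}\omega_\sigma(U)\,Q(b^\sigma)^2 .$$

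If $a$ and $b$ lie in different orbits, take $Q$ from Proposition 3. Exactly one of the two values is then zero, a contradiction. Hence $U$ is weakly isomorphic to $W$.

If the steps of $W$ have equal measure and $b_i\ne1/q$ for some $i$, the polynomial $Q(x)=x_i-1/q$ gives the same contradiction with a test of size $O(q^{3/2})$. ∎

## D Proof of Theorem 2

### D.1 Labelings of a tree

Take a rooted tree with $n$ leaves, all at the same depth, in which nodes of equal depth have equally many children. Fix an order on the children of every node. Let $k_v\ge2$ be the number of children of an inner node $v$. Let $n_v$ be the number of leaves in the subtree of a node $v$.

Recall that $T_k(\cos\theta)=\cos k\theta$. For $u\in(-1,1)$, the equation $T_k(x)=u$ has $k$ distinct roots, all in $(-1,1)$. A *labeling* $x$ gives the root the label 0, and gives the children of each inner node $v$ the roots of $T_{k_v}(\cdot)=x_v$ in some order. The leaf labels determine the labeling.

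Let $\Delta_v(x)$ be the Vandermonde product of the labels of the children of $v$, and put $J(x)=\prod_v\Delta_v(x)$.

The automorphisms of the rooted tree act transitively on labelings. An automorphism $g$ induces a bijection $g_v$ from the ordered children of $v$ to those of $g(v)$, and

$$J(x\circ g)=\varepsilon(g)J(x),\qquad \varepsilon(g)=\prod_v\operatorname{sgn}(g_v).$$

Thus $|J|$ is constant. Swapping two sibling leaves changes the sign of $J$. The labelings therefore split by this sign into two classes of equal size, and these classes are the orbits of $\{g:\varepsilon(g)=1\}$.

**Lemma 2.** *Let $D=\frac12\sum_v(k_v-1)n_v$, summed over the inner nodes. Every polynomial $P$ in the leaf labels of degree less than $D$ satisfies $\sum_xP(x)/J(x)=0$, where the sum is over all labelings.*

*Proof.* Give the variable $x_v$ weight $n_v$. We carry out the sum from the leaves upward, deleting the children of one node at a time.

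Suppose that $P$ is a polynomial of weighted degree at most $\delta$ in the labels of the current leaves. Let $v$ be a node whose $k$ children are all current leaves. Sum $P/\Delta_v$ over the $k!$ orders of their labels. The result is the antisymmetrization of $P$ divided by $\Delta_v$. It is a polynomial, symmetric in these $k$ labels, of weighted degree at most

$$\delta-\binom k2\frac{n_v}{k}=\delta-\frac{(k-1)n_v}2 .$$

Express it through the power sums $p_1,\dots,p_k$ of these labels, where $p_j$ has weight $jn_v/k$. On the roots of $T_k(\cdot)=x_v$, Newton's identities show that $p_1,\dots,p_{k-1}$ are constants and that $p_k$ is affine in $x_v$. Since $p_k$ and $x_v$ have equal weight, this substitution does not raise the weighted degree.

After all inner nodes have been treated, the weighted degree is at most $\deg P-D<0$. The resulting polynomial is therefore zero. ∎

### D.2 A matrix that records the sign

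The matrix $A$ has three sorts of indices:

1. The nodes of the tree.
2. *Signed nodes*: $v^+$ and $v^-$ for each inner node $v$, and only $v^+$ for each leaf $v$.
3. *Chains* at each inner node $v$: sequences $(c_1^{s_1},\dots,c_r^{s_r})$ of signed nodes of distinct children of $v$, with $1\le r\le k_v$, taken up to even permutations.

There are at most $2\cdot3^{k_v}$ chains at $v$. An off-diagonal entry of $A$ is 1 for the following pairs, and 0 otherwise:

- a node and one of its children;
- a node and one of its signed nodes;
- a chain and one of its members;
- a chain and a chain obtained from it by appending one member;
- a chain of full length $k_v$ at $v$ and the signed node $v^s$, where $s=\operatorname{sgn}(c_1,\dots,c_{k_v})\prod_is_i$.

The diagonal entries are numbers in $(0,1)$ that encode the sort of the index, the depth of its node, and the length in the case of a chain. The two signed nodes of the root also receive different diagonal entries. Each row has its only fractional entry on the diagonal, so the rows are distinct.

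**Lemma 3.** *The automorphisms of $A$ induce on the tree exactly the automorphisms $g$ with $\varepsilon(g)=1$.*

*Proof.* An automorphism of $A$ induces an automorphism $g$ of the rooted tree. It maps $v^s$ to $g(v)^{\eta_vs}$ for some signs $\eta_v$, and $\eta_v=1$ at the leaves and at the root.

A chain of length one is determined by its member. A longer chain is determined by an adjacent shorter chain together with the additional member. By induction on the length, every chain is mapped to the chain formed by the images of its members.

The adjacencies of the chains of full length now give

$$\eta_v=\operatorname{sgn}(g_v)\prod_{c\text{ child of }v}\eta_c .$$

Hence $1=\eta_{\rm root}=\varepsilon(g)$. Conversely, if $\varepsilon(g)=1$, this recursion defines signs that extend $g$ to an automorphism of $A$. ∎

### D.3 The two graphons

For a labeling $x$, let $W_x$ be the step graphon with matrix $A$ and the following measures. A leaf $v$ of the tree has measure $(2+x_v)/Z$, and every other index has measure $1/Z$. The normalizing constant $Z$ is the same for all labelings.

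The density $t(F,W_x)$ is a polynomial of degree at most $|V(F)|$ in the leaf labels. By Lemma 3, it is constant on each of the two classes of labelings. By Lemma 2, the two constants are equal whenever $|V(F)|<D$.

Choose $x$ and $x'$ from different classes. If $W_x$ and $W_{x'}$ were weakly isomorphic, an automorphism of $A$ would carry the leaf labels of $x$ to those of $x'$. It would then carry $x$ to $x'$, contradicting Lemma 3.

It remains to choose the tree. For large $q$, set

$$k=\Big\lfloor\tfrac14\log q\Big\rfloor,\qquad h=\Big\lfloor\frac{k}{\log k}\Big\rfloor .$$

Let the top $h$ levels have branching $k$, and place $\ell$ binary levels below them, so that $n=2^\ell k^h$. Take $\ell$ as large as possible subject to $26n\le q$. Then $n>q/52$. Since $k^h\le2^k$ and $q\ge16^k$, we have $2^\ell>8^k/52\ge3^k$.

Each leaf accounts for 2 indices of $A$. Each of the fewer than $n$ binary nodes accounts for at most 21. Each of the fewer than $k^h$ remaining nodes accounts for at most $3\cdot3^k$. So the graphons have at most $26n\le q$ steps.

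Each of the top $h$ levels contributes $n(k-1)/2$ to $D$. Therefore

$$D\ge\frac{h(k-1)n}{2}=\Omega\Big(\frac{q\log^2q}{\log\log q}\Big). \qquad ∎$$
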